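# ON GLOBAL AND QUADRATIC CONVERGENCE OF INVERSION-FREE LEVENBERG–MARQUARDT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

We study the least squares problem for an operator $F$ that maps an open convex subset $\Omega$ of a real Hilbert space $H_1$ into a real Hilbert space $H_2$ and has a Fréchet derivative satisfying
$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in\Omega,\quad L>0. \tag{1}$$
Condition (1) is assumed throughout. The stationary points of $\|F(x)\|^2$ are the solutions of
$$[F'(x)]^*F(x)=0. \tag{2}$$
Put $J_k=F'(x_k)$, $B_k=J_k^*J_k$, $M_k=B_k+\alpha_kI$. Vaarmann [1] proposed the methods
$$x_{k+1}=x_k+s_k,\qquad s_k=-D_kJ_k^*F(x_k), \tag{3}$$
$$D_{k+1}=D_k\sum_{i=0}^{q-1}(I-M_{k+1}D_k)^i,\qquad q\ge2, \tag{4}$$
in which one step of the Schulz iteration [2], or of its analogue of order $q$, replaces the inversion of $M_{k+1}$.

Theorem 2 of [1] gives an error bound of order $\delta^{2^k}$, that is, R-quadratic convergence. It requires $q\ge4$, a uniformly bounded $[F'(x)]^+$, a condition on the projectors onto the ranges of the $J_k$, and good initial approximations $x_0$ and $D_0$. Its hypotheses force $B_0$ to be invertible (Note 3). The results of Ulm [3], Hald [4], and Iakymchuk and Shakhno [5] on related methods are also of a local nature. Variants with a relaxation parameter are considered in [6].

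More is known when a linear problem is solved at each step. The Levenberg–Marquardt method converges quadratically under a local error bound [7, 8], and global estimates were obtained by Nesterov [9] and by Marumo, Okuno and Takeda [10]. The sharpest estimate known to us is due to Yudin and Gasnikov [11]. They work in finite dimensions and assume the Polyak–Łojasiewicz inequality
$$\|F(x)\|\le C\|[F'(x)]^*F(x)\| \tag{5}$$
on the level set of $x_0$. For $0<\epsilon\le1/(2LC^2)$, the exact method with $\alpha_k=L\|F(x_k)\|$ then attains $\|F(x_k)\|\le\epsilon$ within $\lceil 8LC^2\|F(x_0)\|+\log_{3/2}\log_2(1/(LC^2\epsilon))+5\rceil$ steps. They also prove that the order of the first term is optimal for methods of Gauss–Newton type.

We show that guarantees of this kind hold for (3)–(4), for every $q\ge2$, without solving any linear equation. For example, let $\Omega=H_1$, let $x_0$ be arbitrary, and take $\alpha_k=2qL\|F(x_k)\|$ and $D_0=(\|J_0\|^2+\alpha_0)^{-1}I$. If $F'$ is bounded on the level set of $x_0$, then $J_k^*F(x_k)\to0$ (Theorem 1). If (5) holds on that set, then $x_k$ converges R-quadratically to a zero of $F$. For $\epsilon$ as above, $\|F(x_k)\|\le\epsilon$ is then attained within
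$$c\,\bigl[1+LC^2\|F(x_0)\|+\log(1+C\|J_0\|)\bigr]+\log_2\log_2\frac1{LC^2\epsilon} \tag{6}$$
steps, where $c$ depends only on $q$ (Theorem 3). The term with $\|J_0\|$ is unavoidable for this $D_0$, and it disappears if $D_0=M_0^{-1}$. The derivative need be neither injective nor surjective, and the zeros need not be isolated. Problems with nonzero residual are covered under projector conditions of the kind used in [1]. We know of no earlier global estimate of this kind for (3)–(4).

We treat two cases together. Let $P(x)$ be the orthogonal projector onto the closure of the range of $F'(x)$, and put
$$r(x)=F(x)\quad\text{(case I)},\qquad r(x)=P(x)F(x)\quad\text{(case II)}.$$
Case II is the setting of [1]. Write $p(x)=\|r(x)\|$, $r_k=r(x_k)$, $p_k=p(x_k)$ and $S_0=\{x\in\Omega:p(x)\le p_0\}$. In both cases $J_k^*F(x_k)=J_k^*r_k$, and Taylor's formula gives
$$p(y)\le\|r(x)+F'(x)(y-x)\|+\tfrac L2\|y-x\|^2+\kappa(x,y), \tag{7}$$
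where $\kappa=0$ in case I and $\kappa(x,y)=\|P(y)(I-P(x))F(x)\|$ in case II.

We suppose $p_0>0$. If some $p_k$ vanishes, the process stops and we put $x_j=x_k$ for $j>k$. Inequalities between self-adjoint operators refer to their quadratic forms, and "positive definite" includes self-adjointness and bounded invertibility. We set
$$\sigma=\frac3{5q}\le0.3,\qquad\lambda=1+\frac1{25q}\le1.02,\qquad\psi(t)=\sum_{i=0}^{q-1}(1-t)^i. \tag{8}$$
Four lemmas will be needed.

**Lemma 1.** *Let $D,M\ge0$, $W=D^{1/2}$, $Q=WMW$ and $D_+=D\sum_{i=0}^{q-1}(I-MD)^i$. Then $D_+=W\psi(Q)W$. If $\|Q\|\le2$, then $0\le D_+\le qD$. If $D$ is positive definite and $M\le(1+\sigma)D^{-1}$, then $D_+$ is positive definite and*
$$\lambda^{-1}M\le D_+^{-1}\le\tfrac12\bigl(D^{-1}+(1-\sigma)^{-1}M\bigr). \tag{9}$$

**Proof.** The first formula follows from $W(I-MD)=(I-Q)W$. Since $t\psi(t)=1-(1-t)^q$, we have $2-t\le\psi(t)\le q$ on $[0,2]$. This gives the second assertion.

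On $[0,1+\sigma]$ we have $t\psi(t)\le1$ for even $q$ and $t\psi(t)\le1+\sigma^3\le\lambda$ for odd $q$. Hence on this interval
$$\frac t\lambda\le\frac1{\psi(t)}\le\frac1{2-t}=\frac12\Bigl(1+\frac t{2-t}\Bigr)\le\frac12\Bigl(1+\frac t{1-\sigma}\Bigr).$$
Substituting $Q$ for $t$ and multiplying on both sides by $W^{-1}$ gives (9). ∎

**Lemma 2.** *Let $D$ be positive definite, $\alpha>0$, $J^*J+\alpha I\le\lambda D^{-1}$, $s=-DJ^*r$ and $\Delta=(DJ^*r,J^*r)$. Then*
$$\|D\|\le\frac\lambda\alpha,\qquad\|s\|\le\frac{\lambda\|r\|}{2\sqrt\alpha},\qquad\|r+Js\|^2+\alpha\|s\|^2\le\|r\|^2-(2-\lambda)\Delta. \tag{10}$$

**Proof.** The first bound follows from $\alpha I\le\lambda D^{-1}$. We have $\Delta=(D^{-1}s,s)=-(r,Js)$ and $\|Js\|^2+\alpha\|s\|^2\le\lambda\Delta$, which gives the third. Finally, $\alpha\|s\|^2\le\lambda\|r\|\|Js\|-\|Js\|^2\le\lambda^2\|r\|^2/4$. ∎

Fix $C>0$. We call $x\in\Omega$ *regular* if there is a bounded operator $A$ with closed range such that
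$$\|A^+\|\le C,\qquad\|A-F'(x)\|\le LCp(x),\qquad\|(I-AA^+)r(x)\|\le\tfrac12LC^2p(x)^2. \tag{11}$$
In case II this holds with $A=F'(x)$ whenever $F'(x)$ has closed range and $\|[F'(x)]^+\|\le C$. In case I it follows from the error bound used in [7, 8]. We say that *the error bound holds at $y$* if $F$ has a zero $z\in\Omega$ with $\|y-z\|\le C\|F(y)\|$. For related finite-dimensional facts see [12].

**Lemma 3.** *In case I, suppose that the error bound holds at $x$, with a zero $z$, and also at all points near $z$. Then $x$ is regular, with $A=F'(z)$.*

**Proof.** The last two inequalities in (11) follow from (1) and Taylor's formula at $z$.

Let $v$ be a unit vector orthogonal to the kernel of $A$. For small $t>0$, write the zero corresponding to $z+tv$ as $z+tw_t$. Then
$$\|v-w_t\|\le C\|F(z+tv)\|/t\to C\|Av\|.$$
So $w_t$ is bounded, and $\|Aw_t\|\le Lt\|w_t\|^2/2\to0$. As $v$ lies in the closure of the range of $A^*$, it follows that $(v,w_t)\to0$. Thus $1=\lim(v,v-w_t)\le C\|Av\|$. Hence $A$ has closed range and $\|A^+\|\le C$. ∎

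For the global rate we shall assume that, for all $x\in S_0$,
$$\text{(5) holds (case I);}\qquad F'(x)\text{ has closed range and }\|[F'(x)]^+\|\le C\text{ (case II).} \tag{12}$$
The next lemma rests on Łojasiewicz's gradient-trajectory argument. A similar comparison with a point on a lower level set is used in [11].

**Lemma 4.** *Let (12) hold, and let $\Omega$ contain the closed ball of radius $\varrho>0$ about each point of $S_0$. If $x\in S_0$ and $0<t\le\min\{\varrho,Cp(x)\}$, there is $u$ with*
$$\|u\|\le t,\qquad\|r(x)+F'(x)u\|\le p(x)-t/C+Lt^2/2. \tag{13}$$
*Moreover, every $x\in S_0$ with $Cp(x)\le\varrho$ is regular.*

**Proof.** In case II take $u=-t[F'(x)]^+r(x)/(Cp(x))$; regularity was noted above.

In case I put $g(y)=[F'(y)]^*F(y)$ and solve $\dot y=-g(y)/\|g(y)\|$, $y(0)=x$. The right-hand side is locally Lipschitz where $g\ne0$. Along the trajectory $p$ has derivative $-\|g\|/p$. So the trajectory stays in $S_0$, and this derivative is at most $-1/C$.

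If the trajectory exists at time $t$, put $\bar y=y(t)$. Otherwise, having unit speed, it tends to a point $\bar y\in S_0$ from which it cannot be continued. Then $g(\bar y)=0$, and $F(\bar y)=0$ by (5). In either event $\|\bar y-x\|\le t$ and $p(\bar y)\le p(x)-t/C$. By Taylor's formula, $u=\bar y-x$ satisfies (13).

Taking $t=Cp(x)$ shows that the error bound holds at all $x\in S_0$ with $Cp(x)\le\varrho$. These points include a neighbourhood of each zero, so Lemma 3 applies. ∎

**1.** For constants $m\ge n>0$ and $h\ge0$ we define $\varrho=(p_0/n)^{1/2}$ and
$$a_0=h+\alpha_0,\qquad a_{k+1}=\tfrac34a_k+\alpha_{k+1},$$
$$\Phi_k=\bigl((B_k+a_kI)^{-1}J_k^*r_k,J_k^*r_k\bigr)=p_k^2-\min_u\bigl\{\|r_k+J_ku\|^2+a_k\|u\|^2\bigr\}. \tag{14}$$
Thus $\Phi_k$ is the decrease of the model in an exact Levenberg–Marquardt step with parameter $a_k$. We do not try to keep $\|I-M_kD_k\|$ small. Instead we compare $D_k^{-1}$ with $B_k+a_kI$ in the sense of quadratic forms.

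**Theorem 1.** *Let $q\ge2$, and suppose that:*

1° *$\Omega$ contains the closed ball of radius $\varrho$ about each point of $S_0$;*

2° *inequality (7) holds without the term $\kappa$ for $x\in S_0$, $y\in\Omega$ (this is automatic in case I);*

3° *$np_k\le\alpha_k\le mp_k$ and $\alpha_{k+1}\le\alpha_k$, where $m\ge n\ge2qL$;*

4° *$D_0$ is positive definite and $\lambda^{-1}M_0\le D_0^{-1}\le M_0+hI$.*

*Then the iterates (3)–(4) stay in $S_0$. As long as $p_k>0$, the operator $D_k$ is positive definite, $D_{k+1}\le qD_k$, and*
$$\lambda^{-1}M_k\le D_k^{-1}\le\frac{1+\theta}{1-\sigma}B_k+\frac{a_k}\theta I\qquad(0<\theta\le1), \tag{15}$$
$$p_{k+1}\le p_k-\Phi_k/(7p_k). \tag{16}$$
*If also $\|F'(x)\|\le K$ on $S_0$, then*
$$\sum_{k\ge0}\|J_k^*F(x_k)\|^2\le7(K^2+h+4\alpha_0)p_0^2,$$
*and every accumulation point of $\{x_k\}$ solves (2).*

**Proof.** Suppose that $x_k\in S_0$, that $D_k$ is positive definite and that $M_k\le\lambda D_k^{-1}$. This is true for $k=0$. By (10), $\|s_k\|\le\frac\lambda2(p_k/n)^{1/2}\le\varrho$, so $x_{k+1}\in\Omega$. From (1), 2° and $n\ge2qL$ we obtain
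$$\|J_{k+1}-J_k\|\le\frac n{2q}\|s_k\|,\qquad p_{k+1}\le\|r_k+J_ks_k\|+\frac n{4q}\|s_k\|^2. \tag{17}$$
We now use the majorization $\xi\le(p_k^2+\xi^2)/(2p_k)$ from Nesterov's method of three squares (see [11], and also [10]). With $\Delta_k=(D_kJ_k^*r_k,J_k^*r_k)$, relations (10) and (17) give
$$p_{k+1}\le\frac{p_k^2+\|r_k+J_ks_k\|^2+\alpha_k\|s_k\|^2}{2p_k}\le p_k-0.49\,\frac{\Delta_k}{p_k}. \tag{18}$$
In particular $x_{k+1}\in S_0$.

By (10), (17) and $np_k\le\alpha_k$,
$$\|J_{k+1}-J_k\|\le\frac\lambda{4q}\sqrt{\alpha_k}. \tag{19}$$
Since $\alpha_{k+1}\le\alpha_k$, the triangle inequality in $H_2\times H_1$ yields
$$(M_{k+1}v,v)^{1/2}\le(M_kv,v)^{1/2}+\|J_{k+1}-J_k\|\|v\|\le\Bigl(1+\frac\lambda{4q}\Bigr)(M_kv,v)^{1/2}.$$
Moreover,
$$\lambda\Bigl(1+\frac\lambda{4q}\Bigr)^2\le\Bigl(1+\frac{0.04}q\Bigr)\Bigl(1+\frac{0.543}q\Bigr)\le1+\sigma.$$
Therefore $M_{k+1}\le(1+\sigma)D_k^{-1}$. By Lemma 1, $D_{k+1}$ is positive definite, $D_{k+1}\le qD_k$ and $M_{k+1}\le\lambda D_{k+1}^{-1}$. This completes the induction and proves the left half of (15).

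Iterating the right half of (9) and using 4°, we get
$$D_k^{-1}\le2^{-k}hI+\sum_{j=0}^kw_jM_j,\qquad w_0=2^{-k},\quad w_j=\frac{2^{j-k-1}}{1-\sigma}\quad(j\ge1).$$
Here $w_j\le2^{j-k}$ and $\sum w_j\le(1-\sigma)^{-1}$. By (19) and the monotonicity of $\alpha_k$, we have $\|J_k-J_j\|^2\le(k-j)^2\alpha_j/60$. Since $1+i^2/30\le(3/2)^i$ for integers $i\ge0$,
$$M_j\le(1+\theta)B_k+\Bigl(\alpha_j+\frac2\theta\|J_k-J_j\|^2\Bigr)I\le(1+\theta)B_k+\frac{(3/2)^{k-j}\alpha_j}\theta I.$$
As $a_k=(3/4)^kh+\sum_{j=0}^k(3/4)^{k-j}\alpha_j$, the right half of (15) follows.

For $\theta=1$ it gives $D_k^{-1}\le3(B_k+a_kI)$. Hence $\Delta_k\ge\Phi_k/3$, and (18) implies (16). Finally, $\sum\Phi_k\le7p_0^2$ by (16), while $\|J_k^*r_k\|^2\le(K^2+a_k)\Phi_k$ and $a_k\le h+4\alpha_0$. ∎

**Note 1.** Inequality (18) is obtained before $\alpha_{k+1}$ is used, so $\alpha_k=np_k$ is an admissible choice. In case II one can avoid computing $P(x_k)$. If (12) holds and $\|F'\|\le K$ on $S_0$, then $\alpha_k=\min_{j\le k}nC\|J_j^*F(x_j)\|$ is admissible, with $m=nCK$.

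Condition 4° holds for $D_0=(h+\alpha_0)^{-1}I$ with any $h\ge\|J_0\|^2$, the analogue of the usual start for linear problems [13]. It also holds for $D_0=M_0^{-1}$ with $h=0$.

**Note 2.** In case II, condition 2° holds with $L$ enlarged to $L+2G_1$ if $\kappa(x,y)\le G_1\|y-x\|^2$ for $x\in S_0$, $y\in\Omega$. This is trivially so if $P(x)$ is constant. It is also so if $F$ is bounded on $S_0$ and the hypotheses of Lemma 2 of [1] hold in $\Omega$. These say that $P$ is Lipschitz and that $\|(P(y)P(x)P(y)-P(y)P(x))F(x)\|\le N_2\|y-x\|^2$. Indeed,
$$P(y)(I-P(x))=P(y)(I-P(x))P(y)+[P(y)P(x)P(y)-P(y)P(x)],$$
and the first term on the right has norm at most $\|P(y)-P(x)\|^2$.

**2.** We turn to local convergence, for which neither monotonicity of $\alpha_k$ nor a positive lower bound on it is needed. For a regular $x_k$, let $A_k$ satisfy (11) and let $\Pi_k=A_kA_k^+$. For constants $m,G\ge0$ we define
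$$\Lambda=\max\{L,m,G/C^2\},\qquad\tau_k=q^k\max\{\|D_0\|,C^2\},$$
$$\varepsilon_k=\Lambda\tau_kp_k,\qquad\gamma_k=\|\Pi_k-A_kD_kA_k^*\|,$$
$$\delta=\prod_{j=0}^\infty(\gamma_0+17q^{j+2}\varepsilon_0)^{2^{-j-1}},\qquad E_k(\delta)=\sum_{i=k}^\infty q^{i/2}\delta^{2^i-1}. \tag{20}$$
The product converges, is increasing in $\gamma_0$ and $\varepsilon_0$, and tends to $\gamma_0$ as $\varepsilon_0\to0$.

**Theorem 2.** *Let $q\ge2$ and $S=\{x:\|x-x_0\|\le R\}\subset\Omega$, and suppose that:*

1° *every $x\in S$ with $p(x)\le p_0$ is regular;*

2° *$p_{k+1}\le\|r_k+J_ks_k\|+\frac L2\|s_k\|^2+Gp_k^2$ whenever $x_k,x_{k+1}\in S$ (this is automatic in case I);*

3° *$0\le\alpha_k\le mp_k$ and $D_0=D_0^*\ge0$;*

4° *$\delta<1$ and $2\sqrt{\tau_0}\,p_0E_0(\delta)\le R$.*

*Then the iterates (3)–(4) stay in $S$ and converge to a solution $x^*$ of (2) with $p(x^*)=0$. Moreover,*
$$p_k\le\delta^{2^k-1}p_0,\qquad\|x_k-x^*\|\le2\sqrt{\tau_0}\,p_0E_k(\delta).$$

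**Proof.** Put $b_k=\gamma_k+18\varepsilon_k$, and define
$$\beta_0=b_0,\qquad\beta_{k+1}=\beta_k^2\,(1+12q^{k+2}\varepsilon_0/b_0).$$
Then
$$\beta_k^{2^{-k}}\le\prod_{j\ge0}(b_0+12q^{j+2}\varepsilon_0)^{2^{-j-1}}\le\delta.$$
We prove by induction that
$$\begin{gathered}\|x_k-x_0\|\le2\sqrt{\tau_0}\,p_0[E_0(\delta)-E_k(\delta)],\qquad p_k\le\delta^{2^k-1}p_0,\\0\le D_k\le\tau_kI,\qquad b_k\le\beta_k,\qquad\varepsilon_k\le q^k\varepsilon_0\beta_k/b_0.\end{gathered} \tag{21}$$
This is clear for $k=0$. Assume it for $k$, and omit the index $k$ from $b,\gamma,\varepsilon,\tau$. Then $b<1$. With $W=D_k^{1/2}$, both $\|W\|$ and $C$ are at most $\sqrt\tau$. We shall use repeatedly that
$$\|UU^*-VV^*\|\le3\|U-V\|\quad\text{if }\|U\|,\|V\|\le3/2.$$

We have $\|A_kW\|\le1+\gamma/2$ and $\|(J_k-A_k)W\|\le\varepsilon$. Hence $\|J_kW\|\le3/2$, and
$$\|s_k\|\le\tfrac32\sqrt\tau\,p_k\le2\sqrt{\tau_0}\,p_0\,q^{k/2}\delta^{2^k-1}. \tag{22}$$
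This gives the first relation in (21) for $k+1$, so $x_{k+1}\in S$. Next,
$$r_k+J_ks_k=(I-\Pi_k)r_k+(\Pi_k-A_kD_kA_k^*)r_k+(A_kD_kA_k^*-J_kD_kJ_k^*)r_k. \tag{23}$$
By 2°, (11) and (22),
$$p_{k+1}\le\bigl(\tfrac12\varepsilon+\gamma+3\varepsilon+\tfrac98\varepsilon+\varepsilon\bigr)p_k\le bp_k.$$
Thus the second relation holds for $k+1$, the point $x_{k+1}$ is regular, and $\varepsilon_{k+1}\le qb\varepsilon$.

To estimate $\gamma_{k+1}$, observe that
$$\|A_{k+1}-A_k\|\le LCp_{k+1}+L\|s_k\|+LCp_k\le3.5\,\varepsilon/\sqrt\tau.$$
Write $\Pi_{k+1}-\Pi_k=(I-\Pi_k)\Pi_{k+1}-\Pi_k(I-\Pi_{k+1})$. The first term equals $(I-\Pi_k)(A_{k+1}-A_k)A_{k+1}^+$, and the adjoint of the second has the same form with the indices exchanged. Hence $\|\Pi_{k+1}-\Pi_k\|\le7\varepsilon$.

Put $X=A_{k+1}W$, $Y=J_{k+1}W$ and $Q=WM_{k+1}W=Y^*Y+\alpha_{k+1}D_k$. Then
$$\|X-A_kW\|\le3.5\varepsilon,\qquad\|Y-X\|\le b\varepsilon,\qquad\alpha_{k+1}\|D_k\|\le b\varepsilon.$$
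In particular $\|X\|,\|Y\|\le1+\gamma/2+4.5\varepsilon\le3/2$. It follows that
$$\|\Pi_{k+1}-XX^*\|\le\gamma+17.5\varepsilon\le b,\qquad\|Q-X^*X\|\le4b\varepsilon,$$
and that both $\|X^*X\|$ and $\|Q\|$ are at most $1+\gamma+14.5\varepsilon<2$. Lemma 1 now gives $0\le D_{k+1}\le\tau_{k+1}I$ and $A_{k+1}D_{k+1}A_{k+1}^*=X\psi(Q)X^*$.

Since $I-Q$ and $I-X^*X$ have norm at most one,
$$\|\psi(Q)-\psi(X^*X)\|\le\tfrac12q(q-1)\cdot4b\varepsilon.$$
Since $\Pi_{k+1}X=X$,
$$X\psi(X^*X)X^*=I-(I-XX^*)^q=\Pi_{k+1}-(\Pi_{k+1}-XX^*)^q.$$
Consequently $\gamma_{k+1}\le b^q+4.5\,q(q-1)b\varepsilon$, and we arrive at
$$b_{k+1}\le b_k(b_k+12q^2\varepsilon_k),\qquad\varepsilon_{k+1}\le qb_k\varepsilon_k.$$
By the definition of $\beta_{k+1}$, these imply the last two relations in (21) for $k+1$.

Summing (22) gives the existence of $x^*$ and the error bound. Since $\|J_k^*F(x_k)\|\le\|J_k\|p_k\to0$, the limit solves (2). In case II this is equivalent to $p(x^*)=0$, and in case I we have $p(x^*)=0$ by continuity. ∎

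**Note 3.** In case II, conditions 1° and 2° follow from the assumptions of [1] that $\|[F'(x)]^+\|\le C$ and $\kappa(x_k,x_{k+1})\le Gp_k^2$. The smallness assumptions, however, differ essentially.

In the notation of [1], Theorem 1 there requires $\mu_0+m\|D_0\|<1$ with $\alpha_0\le m$. Theorem 2 there requires $(1+m\|D_0\|)b_0<1$ with $\mu_0\le b_0$ and $\alpha_0\le mb_0$. In both, $\mu_0\ge\|I-M_0D_0\|$. Thus $\|I-B_0D_0\|\le\mu_0+\alpha_0\|D_0\|<1$, so the self-adjoint operator $B_0$ is invertible.

Our conditions do not force this. If $D_0=\omega I$ with $\omega>0$ and $\omega\|A_0\|^2\le1$, then $\gamma_0\le\max\{0,1-\omega/C^2\}<1$, whatever the rank. For example, let the error bound hold near a zero $z$, and fix $\omega>0$ with $\omega\|F'(z)\|^2<1$. By Lemma 3, Theorem 2 applies to all $x_0$ near $z$, even with $q=2$ and $\alpha_k\equiv0$.

**3.** We return to the quantities $\varrho$, $a_k$, $\Phi_k$ of Section 1 and put
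$$V_k=C^2\max\{a_k,\,8mp_k\}.$$
Our main result places no smallness condition on $p_0$ or on $\|I-M_0D_0\|$.

**Theorem 3.** *Let $q\ge2$, and let conditions 1°–4° of Theorem 1 and condition (12) hold. Then the iterates (3)–(4) converge to a solution $x^*$ of (2) with $p(x^*)=0$. There is an index*
$$N\le c\,\bigl[1+mC^2p_0+\log(1+C^2h)+\log(m/n)\bigr],$$
*where $c$ depends only on $q$, such that*
$$\max\{Cp_k,\ \|x_k-x^*\|\}\le\frac{2^{-2^{k-N}}}{mC}\qquad(k\ge N).$$

**Proof.** We first make $V_k$ small, then show that $p_k$ decreases faster than $\|D_k\|$ can grow, and finally apply Theorem 2. If the process stops before the index $N$ constructed below, there is nothing to prove.

Put $t=Cp_k/(1+4V_k)$. Then $t\le Cp_k$ and $t^2\le C^2p_k^2/(4V_k)\le p_k/(32m)\le\varrho^2$, so Lemma 4 applies. As $L\le m$, we have $Lt\le1/(32C)$, so the right-hand side of (13) is at most $p_k$. Inserting the vector $u$ from (13) into (14), we find
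$$\Phi_k\ge\frac{p_kt}C-\Bigl(\frac{Lp_k}2+a_k\Bigr)t^2\ge\frac{p_kt}C-\frac{2V_kt^2}{C^2}\ge\frac{p_k^2}{8(1+V_k)}.$$
By (16), $p_{k+1}\le p_k\bigl[1-1/(56(1+V_k))\bigr]$. Also $C^2a_{k+1}\le\frac34V_k+mC^2p_k\le\frac78V_k$. Hence
$$V_{k+1}\le\max\{\tfrac78V_k,\ 8mC^2p_0\},\qquad V_{k+1}\le V_k-\tfrac1{112}\min\{1,V_k\}. \tag{24}$$

Initially $V_0\le C^2h+8mC^2p_0$. By the first inequality in (24), $V_k\le1+8mC^2p_0$ after $\lceil\log_{8/7}(1+C^2h)\rceil$ steps. By the second, $V_k\le1$ after at most $\lceil896\,mC^2p_0\rceil$ further steps, and from then on $V_{k+1}\le\frac{111}{112}V_k$. Thus, for any $\eta\in(0,1)$, we have $V_k\le\eta n/m$ for all $k\ge k_1$, where
$$k_1=O\bigl(1+mC^2p_0+\log(1+C^2h)+\log(m/(n\eta))\bigr). \tag{25}$$
Here and below the constants in $O(\cdot)$ are absolute.

Let $k\ge k_1$. Then $(Cp_k)^2\le p_k/m\le\varrho^2$, so $x_k$ is regular by Lemma 4. Let $A_k,\Pi_k,\gamma_k$ be as in Section 2, and let $W=D_k^{1/2}$. By (10), (11) and (15),
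$$\|J_kW\|^2\le\lambda,\qquad\|(A_k-J_k)W\|^2\le\lambda L^2C^2p_k/n\le\eta.$$
Therefore
$$\|A_kD_kA_k^*-J_kD_kJ_k^*\|=O(\sqrt\eta),\qquad\|A_kD_kA_k^*\|\le\lambda+O(\sqrt\eta). \tag{26}$$

For a lower bound, let $w$ be a unit vector in the range of $A_k$ and put $v=A_k^+w$. Then $\|v\|\le C$ and $\|J_kv\|\le1+\eta$. From (15) with $\theta=\sqrt\eta$,
$$(D_k^{-1}v,v)\le\frac{(1+\sqrt\eta)(1+\eta)^2}{1-\sigma}+\sqrt\eta.$$
The Cauchy–Schwarz inequality gives $1=(A_k^*w,v)^2\le(A_kD_kA_k^*w,w)(D_k^{-1}v,v)$. Hence $(A_kD_kA_k^*w,w)\ge1-\sigma-O(\sqrt\eta)$. The operator $A_kD_kA_k^*$ vanishes on the orthogonal complement of the range of $A_k$, and $\lambda-1\le\sigma$. It follows that $\gamma_k\le\sigma+O(\sqrt\eta)$.

Combining this with (17), the identity (23), and the bounds (10), (11), (26), we obtain
$$p_{k+1}\le\Bigl(\sigma+\frac{\lambda^2}{16q}+O(\sqrt\eta)\Bigr)p_k\le\Bigl(\frac{0.67}q+O(\sqrt\eta)\Bigr)p_k.$$
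We fix $\eta$, depending only on $q$, so that
$$\gamma_k\le\frac13,\qquad p_{k+1}\le\frac3{4q}\,p_k\qquad(k\ge k_1). \tag{27}$$

Put $e_k=m\max\{\|D_k\|,C^2\}\,p_k$. By (10) and the choice of $k_1$, we have $e_{k_1}\le\lambda m/n$. Since $\|D_{k+1}\|\le q\|D_k\|$, relation (27) gives $e_{k+1}\le\frac34e_k$ for $k\ge k_1$. Hence, for any $\zeta\in(0,1)$, we have $e_N\le\zeta$ at the index
$$N=k_1+\lceil\log_{4/3}(\lambda m/(n\zeta))\rceil. \tag{28}$$

We apply Theorem 2 with initial data $x_N$, $D_N$ and with $R=\varrho$, $G=0$, $\Lambda=m$. Its condition 1° holds by Lemma 4, because $Cp_N\le\varrho$. Its conditions 2° and 3° follow from the hypotheses and conclusions of Theorem 1.

It remains to check 4°. The quantities $\gamma_0$ and $\varepsilon_0$ in (20) are now at most $1/3$ and $\zeta$, so $\delta\le2/5$ if $\zeta$ is small in terms of $q$. With $\tau=\max\{\|D_N\|,C^2\}$ we have
$$\sqrt\tau\,p_N\le(\zeta p_N/m)^{1/2}\le\sqrt\zeta\,\varrho,\qquad Cp_N\le\sqrt\tau\,p_N\le\frac\zeta{mC}.$$
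Also $E_i(2/5)\le c_1\,2^{-2^i}$, with $c_1$ depending only on $q$. Thus, for sufficiently small $\zeta=\zeta(q)$, condition 4° holds and Theorem 2 gives the asserted error bounds. The bound on $N$ follows from (25) and (28). ∎

Estimate (6) is case I of Theorem 3 with $m=n=2qL$ and $h=\|J_0\|^2$.

**Note 4.** For $m=n$, neither $mC^2p_0$ nor $\log(1+C^2h)$ can be removed from the bound on $N$. Take $F(\xi_1,\xi_2)=(K\xi_1,\xi_2/C)$ with $KC\ge1$, let $x_0$ lie on the second axis, and put $h=K^2$, $D_0=(h+\alpha_0)^{-1}I$. All $D_k$ are diagonal, and
$$p_k-p_{k+1}\le\frac{\|D_k\|\,p_k}{C^2},\qquad\|D_k\|\le\min\Bigl\{\frac{q^k}h,\ \frac\lambda{np_k}\Bigr\}.$$
Halving the residual therefore takes at least $\max\{nC^2p_0/(2\lambda),\ \log_q(C^2h/2)\}$ steps.

**Note 5.** A lower bound on $n/L$ is necessary for global convergence. Let $F$ be the odd function on $\mathbb R$ with $F'(x)=1+4\max\{0,1-|x|\}$. Then $L=4$, (5) holds with $C=1$, and $F(1)=3$. Take $x_0=1$, $\alpha_k=|F(x_k)|/6$ and $D_0=M_0^{-1}=2/3$. Then $D_k=2/3$ and $x_k=(-1)^k$ for all $k$ and $q$.

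**Note 6.** The constant $L$ need not be known. The proofs of Theorems 1 and 3 use $n\ge2qL$ only through (17) and the inequality $L\le m$, so the usual backtracking device [9–11] applies.

Let $\Omega=H_1$ and $\alpha_k=np_k$, starting from any $n>0$. Whenever (17) fails, discard $x_{k+1}$, double $n$, halve $D_k$ and restart from $x_k$. This preserves $M_k\le\lambda D_k^{-1}$. Restarts occur only while $n<2qL$, so there are finitely many. Under their remaining hypotheses, Theorems 1 and 3 apply to the last run, with $m=\max\{n,L\}$ and with $h=\|D_0^{-1}\|$ for the initial operator of that run.

**4. Conclusion.** If $\alpha_k$ is a sufficiently large multiple of the residual norm, one Schulz step per iteration keeps $D_k$ comparable with a regularized inverse along the whole trajectory, even from a scalar start. Under the Polyak–Łojasiewicz inequality, the number of steps has the order known for the exact Levenberg–Marquardt method, apart from an additive logarithm of $C\|J_0\|$. The final convergence is R-quadratic already for $q=2$, with no rank assumption.

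For nonzero residuals, the quadratic rate is proved only under the pseudoinverse and projector conditions of case II. Unlike [1], we require $D_0$ to be self-adjoint and nonnegative. The constant $c$ has not been evaluated, and the estimates count iterations in exact arithmetic rather than arithmetic operations.
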